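\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Gain from Higher Rank in \\ $\ell_1$-Norm Low-Rank Approximation of Sign Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gillis and Vavasis showed that a matrix $A\in\{-1,+1\}^{m\times n}$ has a best rank-one approximation in the component-wise $\ell_1$-norm whose entries are again $\pm1$. Compared with the zero matrix, rank one therefore reduces the error by exactly $\|A\|_{\infty\to1}$. We ask how many times larger this reduction can be at rank $r$, and prove that the answer is of order $r$. Every real matrix $X$ satisfies $\|A-X\|_1\ge mn-C\rank(X)\,\|A\|_{\infty\to1}$ for an absolute constant $C$, and there are sign matrices for which the ratio is arbitrarily close to $2r-1$. For approximations with bounded entries the ratio is only of order $\sqrt r$, so large entries are essential. We also show that a rank-two approximation can be better than every sign matrix of any prescribed rank. Our main tool gives a version of John's theorem for chains: nested symmetric convex bodies in $\mathbb R^r$ can be approximated by nested ellipsoids within a factor $2r$, and no factor below $2r-1$ is possible.
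\end{abstract}

\section{Introduction}

When some entries of a data matrix are grossly wrong, it is common to fit a low-rank model by least absolute deviations. For $A\in\mathbb R^{m\times n}$ and a rank $r$, this is the problem
\begin{equation}\label{lra}
\min_{X\in\mathbb R^{m\times n}}\ \|A-X\|_1=\sum_{i,j}|A_{ij}-X_{ij}|\quad\text{such that}\quad\rank(X)\le r,
\end{equation}
known as $\ell_1$-LRA. It is NP-hard for $r=1$~\cite{GV}, and much of the later work concerns approximation algorithms; see, e.g., \cite{SWZ,Ban}.

The hardness proof of Gillis and Vavasis rests on a structural fact about \emph{sign matrices}, that is, matrices with entries in $\{-1,+1\}$. For such a matrix, $X=0$ has error $mn$. Let us call $mn-\|A-X\|_1$ the \emph{gain} of $X$, and put
\[
g_r(A)=mn-\min_{\rank(X)\le r}\|A-X\|_1 .
\]
By \cite[Theorem~2]{GV}, the minimum for $r=1$ is attained at a sign matrix. Equivalently,
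\begin{equation}\label{gv}
g_1(A)=\|A\|_{\infty\to1}=\max_{x\in\{-1,+1\}^m,\ y\in\{-1,+1\}^n}x^TAy .
\end{equation}
The right-hand side is within a factor four of the cut norm, and can be estimated within a constant factor in polynomial time~\cite{AN}. It is thus natural to ask what it says about the higher ranks. \emph{If rank one gains little, how much can rank $r$ gain?} In other words, how large is
\[
\Gamma(r)=\sup_A\ \frac{g_r(A)}{g_1(A)},
\]
where $A$ ranges over the sign matrices of all sizes?

For the squared Frobenius norm, the gain at rank $r$ is the sum of the $r$ largest squared singular values, so the corresponding ratio is $r$. There is no such formula for $\ell_1$-LRA, and we are not aware of any study of $\Gamma(r)$. The closest results are of three kinds.
\begin{enumerate}
\item \emph{Approximations with bounded entries.} A matrix of rank $r$ with entries in $[-1,1]$ gains $O(\sqrt r)\,\|A\|_{\infty\to1}$. This follows from Grothendieck's inequality and a factorization of Linial, Mendelson, Schechtman and Shraibman~\cite{LMSS}; see~\eqref{bounded} below. However, nothing in~\eqref{lra} keeps the entries of $X$ bounded.

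\item \emph{Sign rank and rigidity.} Forster~\cite{Forster} proved that a real matrix with the same signs as $A$ has rank at least $\sqrt{mn}/\|A\|_2$. Large entries are allowed, but every sign has to be correct. Over finite fields, Alman and Liang~\cite{AL} bound the advantage with which a low-rank matrix can predict the Walsh--Hadamard matrix, for ranks up to logarithmic in the dimension.

\item \emph{Approximations with large entries.} Building on Alman and Williams~\cite{AW}, Malykhin~\cite{Mal} showed that the $n\times n$ Walsh--Hadamard matrix is within $\ell_1$-distance $n^{2-\delta}$ of a matrix of rank $n^{1-\delta}$, for some $\delta>0$. This matrix has $g_1\le n^{3/2}$, so his result implies that $\Gamma(r)\ge r^{1/2+c}$ for some small $c>0$ and all large $r$.
\end{enumerate}

Large entries can help already at rank two. The following example shows how.

\begin{example}\label{ex1}
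The matrix with entries $Y_{st}=1-2\cdot10^{\,t-s}$,
\[
Y=\left(\begin{array}{rrrr}
-1&-19&-199&-1999\\
0.8&-1&-19&-199\\
0.98&0.8&-1&-19\\
0.998&0.98&0.8&-1
\end{array}\right),
\]
has rank two. It is equal to $-1$ on the diagonal and close to $+1$ below it, whereas a sign matrix with this pattern has rank at least three. Now repeat row $s$ of $Y$ exactly $N^s$ times, and column $t$ exactly $N^{4-t}$ times. The rank is unchanged, and $Y_{st}$ occurs $N^{4+s-t}$ times. For large $N$, the entries above the diagonal make a negligible contribution to the $\ell_1$ error.
\end{example}

\subsection{Contribution and outline of the paper}

We determine the order of growth of $\Gamma$: for every $r\ge1$,
\[
2r-1\ \le\ \Gamma(r)\ \le\ 1300\,r .
\]

In section~\ref{sec2}, we collect the tools we need and review the cases of rank one and of bounded entries. In section~\ref{sec3}, we develop Example~\ref{ex1} into the lower bound (Theorem~\ref{thlow}). We also show that the rounding theorem of~\cite{GV} fails at rank two, however large a rank is allowed after rounding (Corollary~\ref{cornoround}). In section~\ref{sec4}, we prove an inequality for low-rank matrices that are controlled on one side of the diagonal only, and deduce John's theorem for chains (Theorem~\ref{thjohn}). In section~\ref{sec5}, we reduce an arbitrary low-rank approximation to that triangular situation. This gives the upper bound (Theorem~\ref{thup}), which is our main result.

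\section{Rank-one approximations and bounded approximations}\label{sec2}

We write $\ip AB=\sum_{i,j}A_{ij}B_{ij}$ and $z_+=\max(z,0)$. The norm $\|\cdot\|_2$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

The gain of $X$ is $\sum_{i,j}\varphi(A_{ij},X_{ij})$, where $\varphi(a,x)=1-|a-x|$. For $a=\pm1$ we have $\varphi(a,x)=1-|ax-1|$, and hence
\begin{equation}\label{phi}
\begin{gathered}
\varphi(a,x)=ax-2(ax-1)_+,\qquad \varphi(a,x)\le1-(ax-1)_+,\\
-|x|\le\varphi(a,x)\le2-|x| .
\end{gathered}
\end{equation}

\begin{remark}[A short proof of~\eqref{gv}]
The gain of a sign matrix $B$ is $\ip AB$, so $g_1(A)\ge\|A\|_{\infty\to1}$. For the converse, by continuity it is enough to consider $X=uv^T$ without zero entries. Let $\xi:\mathbb R\to\{-1,+1\}$ change sign at the points of a Poisson process of rate $1/2$, so that $\mathbb E\,\xi(s)\xi(t)=e^{-|s-t|}$. Put
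\[
x_i=\sign(u_i)\,\xi(\log|u_i|),\qquad y_j=\sign(v_j)\,\xi(-\log|v_j|).
\]
Then $\mathbb E\,x_iy_j$ equals $X_{ij}$ if $|X_{ij}|\le1$, and $1/X_{ij}$ otherwise. In both cases $\varphi(A_{ij},X_{ij})\le A_{ij}\,\mathbb E\,x_iy_j$. The gain of $X$ is therefore at most $\mathbb E\,x^TAy\le\|A\|_{\infty\to1}$.
\end{remark}

For positive weights $\alpha\in\mathbb R^m$ and $\beta\in\mathbb R^n$, let $\|B\|_{\alpha,\beta}$ be the spectral norm of the matrix with entries $B_{ij}/\sqrt{\alpha_i\beta_j}$. It is the least $c$ such that
\[
|x^TBy|\le c\,\Big(\sum_i\alpha_ix_i^2\Big)^{1/2}\Big(\sum_j\beta_jy_j^2\Big)^{1/2}\quad\text{for all }x,y .
\]
We will use the following properties.
\begin{itemize}
\item[(P1)] Increasing the weights does not increase $\|B\|_{\alpha,\beta}$.
\item[(P2)] Keeping a family of blocks of $B$, no two of which share a row or a column, and setting the other entries to zero does not increase $\|B\|_{\alpha,\beta}$.
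\item[(P3)] If $Y_{ij}=x_i^Ty_j$ for vectors $x_i,y_j$ of Euclidean norm at most one, then
\[
|\ip BY|\le\|B\|_{\alpha,\beta}\sqrt{\|\alpha\|_1\|\beta\|_1}.
\]
\item[(P4)] If $\rank(Y)\le r$, then $|\ip BY|\le\sqrt r\,\|B\|_{\alpha,\beta}\big(\sum_{i,j}\alpha_i\beta_jY_{ij}^2\big)^{1/2}$.
\end{itemize}
The first two are immediate. For (P3), apply the definition to each coordinate of the vectors and use the Cauchy--Schwarz inequality. Property (P4) holds because the nuclear norm of a matrix of rank at most $r$ is at most $\sqrt r$ times its Frobenius norm.

The next lemma is the factorization form of Grothendieck's inequality; see~\cite{Pisier}. Here $K_G<1.79$ is the real Grothendieck constant. The weights are positive because a sign matrix has no zero row or column.

\begin{lemma}[Grothendieck]\label{lemgro}
For every sign matrix $A$, there are positive weights $\alpha,\beta$ with $\|A\|_{\alpha,\beta}\le1$ and $\|\alpha\|_1=\|\beta\|_1\le K_G\|A\|_{\infty\to1}$.
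\end{lemma}

Together with \eqref{phi} and (P4), it gives the known estimate for bounded approximations: if $\rank(X)\le r$, then
\begin{equation}\label{bounded}
mn-\|A-X\|_1\ \le\ \ip AX\ \le\ K_G\sqrt r\ \|A\|_{\infty\to1}\max_{i,j}|X_{ij}| .
\end{equation}
The order $\sqrt r$ is attained when $X=A$ is an $r\times r$ Hadamard matrix.

We also need a standard consequence of a theorem of Lewis.

\begin{lemma}[Lewis]\label{lemlewis}
A matrix $X$ of rank at most $r$ can be written as $X_{ij}=u_i^Tv_j$, with $\|u_i\|_2\le\sum_j|X_{ij}|$ for every $i$ and $\sum_j\|v_j\|_2\le r$.
\end{lemma}
\begin{proof}
We may assume that $d=\rank(X)\ge1$. By~\cite{Lewis}, the row space of $X$ is the column space of a matrix with $d$ columns whose rows $v_j^T$ satisfy
\[
\sum_{j:\,v_j\ne0}\frac{v_jv_j^T}{\|v_j\|_2}=I_d .
\]
Taking traces gives $\sum_j\|v_j\|_2=d$. Writing $X_{ij}=u_i^Tv_j$, we obtain
\[
\|u_i\|_2^2=\sum_{j:\,v_j\neq0}\frac{(u_i^Tv_j)^2}{\|v_j\|_2}\le\|u_i\|_2\sum_j|X_{ij}|. \qedhere
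\]
\end{proof}

\section{Triangular matrices and the lower bound}\label{sec3}

For a real matrix $M$, let $\mu_R(M)$ be the maximum of $\ip MB$ over the sign matrices $B$ of rank at most $R$. Thus $\mu_1(M)=\|M\|_{\infty\to1}$.

We first turn a triangular matrix into a sign matrix, by repeating rows and columns as in Example~\ref{ex1}. Random signs play the part of the Hadamard blocks with which zero entries are simulated in~\cite[Theorem~1]{GV}.

\begin{lemma}\label{lemblow}
Let $H\in[-1,1]^{L\times L}$ be lower triangular. Let $Y\in\mathbb R^{L\times L}$ have rank at most $r$, with $|Y_{st}|\le1$ for $t\le s$. For every $R\ge1$ and $\epsilon>0$, there are a sign matrix $A$ and a number $w>0$ such that
\[
g_r(A)\ge w\,(\ip HY-\epsilon)\qquad\text{and}\qquad\mu_R(A)\le w\,(\mu_R(H)+\epsilon).
\]
\end{lemma}
\begin{proof}
Let $N$ and $p$ be positive integers, and let $w=p^2N^L$. We use $m\times n$ block matrices in which block row $s$ has $pN^s$ rows and block column $t$ has $pN^{L-t}$ columns. Block $(s,t)$ has $wN^{s-t}$ entries.

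Let $\bar A$ be equal to $H_{st}N^{t-s}$ on block $(s,t)$. Its entries lie in $[-1,1]$ because $H$ is lower triangular. Let $A$ be a random sign matrix with independent entries and mean $\bar A$, and put $\rho=2\sqrt{mn(m+n)}$. For fixed sign vectors $x$ and $y$, Hoeffding's inequality bounds the probability that $x^T(A-\bar A)y>\rho$ by $e^{-2(m+n)}$. There are $2^{m+n}$ such pairs, so we can fix $A$ with
\[
\|A-\bar A\|_{\infty\to1}\le\rho .
\]

Let $X$ be equal to $Y_{st}$ on block $(s,t)$, so that $\rank(X)\le r$. For $t\le s$, by~\eqref{phi}, the gain on block $(s,t)$ is $Y_{st}$ times the sum of the entries of $A$ in that block. This is at least $wH_{st}Y_{st}-\rho$. For $t>s$, the gain on the block is at least $-|Y_{st}|\,w/N$. Hence
\[
g_r(A)\ \ge\ w\ip HY-L^2\rho-\frac{L^2w}{N}\max_{s,t}|Y_{st}| .
\]

Now let $B$ be an $m\times n$ sign matrix of rank at most $R$. Choose one row from each block row and one column from each block column, uniformly and independently, and let $B'$ be the resulting submatrix of $B$. Then
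\[
\ip{\bar A}B=w\,\mathbb E\ip H{B'}\le w\,\mu_R(H).
\]
A row of $B$ is determined by its entries in at most $R$ spanning columns, so $B$ has at most $2^R$ distinct rows. Grouping equal rows gives $\ip{A-\bar A}B\le2^R\rho$. Therefore $\mu_R(A)\le w\,\mu_R(H)+2^R\rho$.

For fixed $N$ we have $\rho/w=O(p^{-1/2})$. It remains to take first $N$, and then $p$, large enough.
\end{proof}

We will take $H$ to be the Toeplitz matrix of a Blaschke product with widely separated real zeros. Such products are the standard near-extremal examples for the inequality of Boyd and Doyle~\cite{BD} recalled in section~\ref{sec4}.

\begin{lemma}\label{lemtoep}
For every $r\ge1$ and $\epsilon>0$, there are $L\times L$ matrices $H$ and $Y$, for some $L$, such that $H$ is lower triangular, $\|H\|_2\le1$, $\rank(Y)\le r$, $|Y_{st}|\le1$ for $t\le s$, and
\[
\ip HY\ge(2r-1-\epsilon)L .
\]
\end{lemma}
\begin{proof}
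Let $\theta>0$. For $1\le l\le r-1$, put
\[
\zeta_l=\tanh\big(2(r-l)\theta\big),\qquad\lambda_l=\tanh\big((2(r-l)-1)\theta\big),
\]
and define
\[
c_k=1+2\sum_{l=1}^{r-1}(-1)^l\lambda_l^k\quad(k\in\mathbb Z),\qquad
f(z)=\prod_{q=1}^{r-1}\frac{z-\zeta_q}{1-\zeta_qz}=\sum_{k\ge0}f_kz^k .
\]
Let $Y_{st}=c_{s-t}$ for all $s,t$, and let $H_{st}=f_{s-t}$ for $t\le s$.

The matrix $Y$ is a sum of $r$ rank-one matrices. Since $1>\lambda_1>\dots>\lambda_{r-1}>0$, the alternating sum $\lambda_1^k-\lambda_2^k+\cdots$ lies in $[0,1]$ for $k\ge0$. Hence $|Y_{st}|\le1$ for $t\le s$.

The vector $Hx$ lists the first $L$ Taylor coefficients of $f(z)\sum_tx_tz^{t-1}$, and $|f|=1$ on the unit circle. Parseval's identity gives $\|H\|_2\le1$.

The coefficients $f_k$ are absolutely summable, because $f$ is analytic on a neighborhood of the closed unit disc. As $L\to\infty$, we therefore have
\[
\frac{\ip HY}L=\sum_{k=0}^{L-1}\Big(1-\frac kL\Big)f_kc_k\ \longrightarrow\ f(1)+2\sum_{l=1}^{r-1}(-1)^lf(\lambda_l).
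\]
Here $f(1)=1$. The $q$th factor of $f(\lambda_l)$ equals $\tanh\big((2(q-l)-1)\theta\big)$. It is negative exactly when $q\le l$, and its absolute value is at least $\tanh\theta$. The limit is thus at least $1+2(r-1)(\tanh\theta)^{r-1}$, which tends to $2r-1$ as $\theta\to\infty$.
\end{proof}

\begin{theorem}\label{thlow}
For every $r\ge1$, we have $\Gamma(r)\ge2r-1$.
\end{theorem}
\begin{proof}
Take $H$ and $Y$ from Lemma~\ref{lemtoep}. Since $\|H\|_2\le1$, the entries of $H$ lie in $[-1,1]$ and $\mu_1(H)\le L$. Lemma~\ref{lemblow} with $R=1$, together with~\eqref{gv}, gives a sign matrix $A$ with
\[
g_r(A)\ge wL\,(2r-1-2\epsilon)\qquad\text{and}\qquad g_1(A)\le wL\,(1+\epsilon).
\]
Now let $\epsilon\to0$.
\end{proof}

By~\eqref{bounded}, every optimal rank-$r$ approximation of these matrices has entries of size $\Omega(\sqrt r)$, and sign matrices of rank $r$ achieve only a fraction $O(1/\sqrt r)$ of the optimal gain. Rounding without any loss is impossible in a stronger sense.

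\begin{corollary}\label{cornoround}
For every $R$, there is a sign matrix that is strictly closer in the $\ell_1$-norm to some real matrix of rank two than to every sign matrix of rank at most $R$.
\end{corollary}
\begin{proof}
Let $L=R+2$. Let $H$ be lower triangular, with $-1$ on the diagonal and $+1$ below it, and let $Y_{st}=1-2\lambda^{s-t}$. For small $\lambda>0$, we have $\ip HY\ge L(L+1)/2-1$.

Suppose that a sign matrix $B$ agrees with $H$ on and below the diagonal. Subtracting $B$ from the all-ones matrix gives a nonsingular upper triangular matrix, so $\rank(B)\ge L-1>R$. Hence $\mu_R(H)\le L(L+1)/2-2$. Lemma~\ref{lemblow} with $\epsilon=1/3$ gives $A$ with $g_2(A)>\mu_R(A)$, as required.
\end{proof}

\begin{remark}[Block-diagonal matrices]
In \cite[Section~5]{GV}, hardness is transferred to rank $r$ by placing $r$ copies of a matrix along the diagonal. The argument, described there for binary matrix factorization, is that an optimal solution uses one rank-one factor per block. This property fails for $\ell_1$-LRA. For $r\ge2$, Theorem~\ref{thlow} gives a sign matrix with $g_r(A)>r\,g_1(A)$, and it is then better to spend the whole rank on one block. The hardness itself is not affected, since a different padding works~\cite[Appendix~H]{SWZ}.
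\end{remark}

\section{A triangular inequality and nested ellipsoids}\label{sec4}

Boyd and Doyle~\cite{BD} proved that, for a stable scalar time-invariant system with $d$ states, the $\ell_1$-norm of the impulse response is at most $2d+1$ times the $\ell_2$ operator norm. We need a counterpart with matrix entries and without time invariance.

The first half of the proof below is the usual construction of a contractive realization in time-varying Nevanlinna--Pick interpolation; see~\cite{DV}. The second half follows~\cite{BD} in splitting each term of the impulse response at a midpoint. Here the midpoint has to depend on the test vectors.

\begin{lemma}\label{lemreal}
Let $V_1,\dots,V_L$ and $Z_1,\dots,Z_L$ be real matrices with $r$ columns and any number of rows, possibly zero. Assume that
\begin{equation}\label{major}
\sum_{s\le\ell}Z_s^TZ_s\ \preceq\ \sum_{t\le\ell}V_t^TV_t\qquad\text{for }\ell=1,\dots,L .
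\end{equation}
Then there are matrices $W_{st}$, for $t\le s$, such that $Z_s=\sum_{t\le s}W_{st}V_t$ for all $s$, and
\begin{equation}\label{twor}
\sum_{t\le s}p_sq_t\|W_{st}\|_F\le2r\,\|p\|_2\|q\|_2\qquad\text{for all }p,q\in\mathbb R_+^L .
\end{equation}
\end{lemma}
\begin{proof}
Let $K_0=0$. By~\eqref{major}, there are positive semidefinite $r\times r$ matrices $K_\ell$ and $M_\ell$ with
\[
K_\ell^2=\sum_{t\le\ell}(V_t^TV_t-Z_t^TZ_t),\qquad M_\ell^2=K_{\ell-1}^2+V_\ell^TV_\ell=K_\ell^2+Z_\ell^TZ_\ell .
\]
Using the pseudoinverse $M_\ell^\dagger$, define
\[
F_\ell=M_\ell^\dagger K_{\ell-1},\quad B_\ell=M_\ell^\dagger V_\ell^T,\quad G_\ell=K_\ell M_\ell^\dagger,\quad E_\ell=Z_\ell M_\ell^\dagger .
\]
The first expression for $M_\ell^2$ gives
\[
M_\ell=F_\ell K_{\ell-1}+B_\ell V_\ell,\qquad F_\ell F_\ell^T+B_\ell B_\ell^T\preceq I .
\]
The second shows that $K_\ell$ and $Z_\ell$ vanish on the kernel of $M_\ell$, and gives
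\[
K_\ell=G_\ell M_\ell,\qquad Z_\ell=E_\ell M_\ell,\qquad G_\ell^TG_\ell+E_\ell^TE_\ell\preceq I .
\]
For $\ell<L$, put $\Phi_\ell=F_{\ell+1}G_\ell$. Then $M_1=B_1V_1$ and $M_{\ell+1}=\Phi_\ell M_\ell+B_{\ell+1}V_{\ell+1}$. It follows that $Z_s=\sum_{t\le s}W_{st}V_t$, where
\[
W_{st}=E_s\Phi_{s-1}\cdots\Phi_tB_t
\]
and an empty product is the identity.

For any $\ell$ with $t\le\ell\le s$, we can write $W_{st}=a_{s\ell}\,b_{\ell t}$, where
\[
a_{s\ell}=E_s\Phi_{s-1}\cdots\Phi_\ell,\qquad b_{\ell t}=\Phi_{\ell-1}\cdots\Phi_tB_t .
\]
Set $a_{s\ell}=0$ for $s<\ell$ and $b_{\ell t}=0$ for $t>\ell$. Since $F_{\ell+1}$ and $G_\ell$ are contractions,
\[
\Phi_\ell^T\Phi_\ell+E_\ell^TE_\ell\preceq I,\qquad\Phi_\ell\Phi_\ell^T+B_{\ell+1}B_{\ell+1}^T\preceq I .
\]
Downward induction on $\ell$ gives $\sum_sa_{s\ell}^Ta_{s\ell}\preceq I$, and upward induction gives $\sum_tb_{\ell t}b_{\ell t}^T\preceq I$. Taking traces,
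\begin{equation}\label{gram}
\sum_s\|a_{s\ell}\|_F^2\le r\qquad\text{and}\qquad\sum_t\|b_{\ell t}\|_F^2\le r\qquad\text{for every }\ell .
\end{equation}

It is enough to prove~\eqref{twor} for unit vectors $p,q$ with positive entries. For $0\le\ell\le L$, let
\[
x_\ell=\sum_{s\le\ell}p_s^2,\qquad y_\ell=\sum_{t\le\ell}q_t^2,\qquad z_\ell=x_\ell+y_\ell .
\]
Define step functions by $s(x)=s$ on $[x_{s-1},x_s)$, $t(y)=t$ on $[y_{t-1},y_t)$, and $\ell(z)=\ell$ on $[z_{\ell-1},z_\ell)$. If $t=t(y)\le s=s(x)$, then $z_{t-1}\le x+y<z_s$, and so $t\le\ell(x+y)\le s$. We split $W_{st}$ at the index $\ell(x+y)$:
\begin{align*}
\sum_{t\le s}p_sq_t\|W_{st}\|_F
&=\iint_{t(y)\le s(x)}\frac{\|W_{s(x),t(y)}\|_F}{p_{s(x)}\,q_{t(y)}}\,dx\,dy\\
&\le\int_0^1\!\!\int_0^1\frac{\|a_{s(x),\ell(x+y)}\|_F}{p_{s(x)}}\cdot\frac{\|b_{\ell(x+y),t(y)}\|_F}{q_{t(y)}}\,dx\,dy .
\end{align*}
By the substitution $z=x+y$ and~\eqref{gram}, the square of the first factor has integral at most
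\[
\int_0^2\!\!\int_0^1\frac{\|a_{s(x),\ell(z)}\|_F^2}{p_{s(x)}^2}\,dx\,dz=\int_0^2\sum_s\|a_{s,\ell(z)}\|_F^2\,dz\le2r .
\]
The same holds for the second factor, and the Cauchy--Schwarz inequality gives~\eqref{twor}.
\end{proof}

In section~\ref{sec5} we use the lemma in the following form. No bound is assumed on $X$ above the block diagonal.

\begin{corollary}\label{cortri}
Partition the rows into sets $I_1,\dots,I_L$ and the columns into sets $J_1,\dots,J_L$, some of which may be empty. Let $B$ vanish on $I_s\times J_t$ for $t>s$. Let $X$ have rank at most $r$, let $\sigma\ge0$, and assume that
\[
\sum_{j\in J_t}\beta_jX_{ij}^2\le\sigma^2\sum_{j\in J_t}\beta_j\qquad\text{whenever }i\in I_s\text{ and }t\le s .
\]
Then $|\ip BX|\le2r\,\sigma\,\|B\|_{\alpha,\beta}\sqrt{\|\alpha\|_1\|\beta\|_1}$.
\end{corollary}
\begin{proof}
We may assume that $\|B\|_{\alpha,\beta}=1$. Then $T_{ij}=B_{ij}/\sqrt{\alpha_i\beta_j}$ defines a block lower triangular contraction. Factor the matrix with entries $\sqrt{\alpha_i\beta_j}\,X_{ij}$ as $UV^T$, where $U$ and $V$ have $r$ columns, and put $Z=TV$. Let $U_s$, $Z_s$ and $V_t$ be the blocks of rows given by the partitions.

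The first $\ell$ blocks of $Z$ are obtained by applying a submatrix of $T$ to the first $\ell$ blocks of $V$. Hence \eqref{major} holds, and Lemma~\ref{lemreal} gives
\[
\ip BX=\ip ZU=\sum_{t\le s}\ip{W_{st}}{U_sV_t^T}.
\]
Let $p_s^2=\sum_{i\in I_s}\alpha_i$ and $q_t^2=\sum_{j\in J_t}\beta_j$. By assumption, $\|U_sV_t^T\|_F\le\sigma p_sq_t$ for $t\le s$. The claim follows from~\eqref{twor}.
\end{proof}

Lemma~\ref{lemreal} also has a geometric meaning, which is not needed in section~\ref{sec5}. By John's theorem~\cite{John}, a symmetric convex body in $\mathbb R^r$ is within a factor $\sqrt r$ of an ellipsoid. For nested bodies, one may ask that the ellipsoids be nested too. Makarychev, Manoj and Ovsiankin~\cite{MMO} construct nested ellipsoids online, with a factor $O(\sqrt{r\log(\kappa+1)})$ that depends on a bound $\kappa$ on the aspect ratio. When the whole chain is known in advance, this dependence can be removed.

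\begin{theorem}\label{thjohn}
Let $N_1\ge\dots\ge N_L$ be norms on $\mathbb R^r$. There are positive definite matrices $Q_1\succeq\dots\succeq Q_L$ such that
\[
N_t(x)\ \le\ \sqrt{x^TQ_tx}\ \le\ 2r\,N_t(x)\qquad\text{for all $t$ and $x$.}
\]
The statement becomes false if $2r$ is replaced by any number smaller than $2r-1$.
\end{theorem}
\begin{proof}
Let $\mathcal Q$ be the cone of tuples $Q=(Q_1,\dots,Q_L)$ with $Q_1\succeq\dots\succeq Q_L\succeq0$. Let $\mathcal F$ be the convex hull of the affine functions
\[
Q\mapsto1-x^TQ_tx\qquad\text{and}\qquad Q\mapsto x^TQ_tx-4r^2,
\]
where $1\le t\le L$ and $N_t(x)=1$. The set $\mathcal F$ is compact. We are looking for $Q\in\mathcal Q$ such that $\psi(Q)\le0$ for all $\psi\in\mathcal F$.

Fix $\psi\in\mathcal F$. Absorbing the coefficients of the convex combination into the vectors, we find matrices $Z_t$ and $V_t$ such that
\[
\psi(Q)=\sum_t\sum_{z\in Z_t}\big(N_t(z)^2-z^TQ_tz\big)+\sum_t\sum_{v\in V_t}\big(v^TQ_tv-4r^2N_t(v)^2\big),
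\]
where the inner sums run over rows. There are two cases.
\begin{enumerate}
\item Condition~\eqref{major} fails for some $\ell$, in some direction $y$. Take $Q_t=c\,yy^T$ for $t\le\ell$ and $Q_t=0$ for $t>\ell$. Then $\psi(Q)\to-\infty$ as $c\to\infty$.
\item Condition~\eqref{major} holds. Let $p_s^2=\sum_{z\in Z_s}N_s(z)^2$ and $q_t^2=\sum_{v\in V_t}N_t(v)^2$. Apply the triangle inequality to each row of $Z_s=\sum_{t\le s}W_{st}V_t$. Since $N_s\le N_t$ for $t\le s$, this gives $p_s\le\sum_{t\le s}\|W_{st}\|_F\,q_t$. By~\eqref{twor}, $\|p\|_2\le2r\|q\|_2$, that is, $\psi(0)\le0$.
\end{enumerate}
In both cases $\inf_{Q\in\mathcal Q}\psi(Q)\le0$. By the minimax theorem, $\inf_{Q\in\mathcal Q}\max_{\psi\in\mathcal F}\psi(Q)\le0$. A minimizing sequence is bounded, and any of its limit points has the required properties.

For the last statement, take $H$ and $Y$ from Lemma~\ref{lemtoep}, and write $Y_{st}=u_s^Tv_t$ with $u_s,v_t\in\mathbb R^r$. Choose $\delta>0$ with $\delta\|v_t\|_2\le1$ for all $t$, and define
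\[
N_t(x)=\max\Big(\delta\|x\|_2,\ \max_{s\ge t}|u_s^Tx|\Big).
\]
These norms are nonincreasing in $t$, and $N_t(v_t)\le1$. Suppose that matrices $Q_t$ exist with a factor $c$ in place of $2r$.

The vectors $z_s=\sum_{t\le s}H_{st}v_t$ satisfy $\sum_{s\le\ell}z_sz_s^T\preceq\sum_{t\le\ell}v_tv_t^T$, because $H$ is a lower triangular contraction. Take the inner product of this inequality with $Q_\ell-Q_{\ell+1}\succeq0$, where $Q_{L+1}=0$, and sum over $\ell$. We obtain
\[
\sum_sN_s(z_s)^2\le\sum_sz_s^TQ_sz_s\le\sum_tv_t^TQ_tv_t\le c^2L .
\]
Hence $(2r-1-\epsilon)L\le\ip HY=\sum_su_s^Tz_s\le\sum_sN_s(z_s)\le cL$.
\end{proof}

\begin{remark}[The time-invariant case]
A related statement for the powers of a single matrix was obtained recently in~\cite{Sim}. A matrix $T$ of order $r\ge2$ with spectral radius below one is similar to a contraction through a similarity of condition number less than $2(r-1)\sup_k\|T^k\|_2$, and this constant is sharp. In Theorem~\ref{thjohn}, the norms are arbitrary and need not come from iterating one map.
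\end{remark}

\section{Arbitrary low-rank approximations and the upper bound}\label{sec5}

We now show that the order of growth in Theorem~\ref{thlow} cannot be exceeded. A general matrix $X$ has no triangular structure, so we have to create one. We sort the columns into groups of geometrically decreasing size, and discard a final segment of groups in each row.

Lemma~\ref{lemlewis} bounds the remaining entries by $O(r)$. Used directly in Corollary~\ref{cortri}, this would give only $\Gamma(r)=O(r^2)$. To save a factor $r$, we observe that a large entry of $X$ either has the sign of $A$ or the opposite sign. In the first case it is penalized by the term $(ax-1)_+$ in~\eqref{phi}. In the second case it contributes to a negative correlation between $A$ and the entrywise cube of $X$, and this correlation is limited by $\|A\|_{\infty\to1}$. After a few more columns are discarded, $X$ therefore has bounded mean square away from the diagonal.

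\begin{theorem}\label{thup}
For every $A\in\{-1,+1\}^{m\times n}$ and every $X\in\mathbb R^{m\times n}$ of rank at most $r$,
\[
\|A-X\|_1\ \ge\ mn-1300\,r\,\|A\|_{\infty\to1}.
\]
In particular, $\Gamma(r)\le1300\,r$.
\end{theorem}
\begin{proof}
We may assume that $r\ge1$. Take $\alpha,\beta$ from Lemma~\ref{lemgro}, and put $\gamma=\|\alpha\|_1=\|\beta\|_1$. Since $714\,K_G<1300$, it suffices to prove that the gain of $X$ is at most $714\,r\gamma$.

\paragraph{Step 1. Grouping the columns.}
Let $n_t=\lfloor n/2^t\rfloor$ for $t\ge0$, and let $L$ be the first index with $n_L=0$. We construct sets of columns
\[
\{1,\dots,n\}=S_0\supset S_1\supset\dots\supset S_L=\emptyset,\qquad|S_t|=n_t .
\]
Given $S_t$ with $t<L$, Lemma~\ref{lemlewis} provides vectors such that
\[
X_{ij}=u_{it}^Tv_{jt}\ \ (j\in S_t),\qquad\|u_{it}\|_2\le\sum_{j\in S_t}|X_{ij}|,\qquad\sum_{j\in S_t}\|v_{jt}\|_2\le r .
\]
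Let $S_{t+1}$ be a subset of $S_t$ of size $n_{t+1}=\lfloor n_t/2\rfloor$ that contains the $\lfloor n_t/4\rfloor$ indices of $S_t$ with the largest $\|v_{jt}\|_2$ and the $\lfloor n_t/4\rfloor$ indices of $S_t$ with the largest $\beta_j$. Ties are broken arbitrarily. The groups $C_t=S_t\setminus S_{t+1}$, for $0\le t<L$, partition the columns, and $|C_t|\ge n_t/2$.

Let $\beta_1^*\ge\dots\ge\beta_n^*$ be the sorted entries of $\beta$, let $\beta^*_{n+1}=0$, and let $k_t=\lfloor n_t/4\rfloor+1>n_t/4$. By construction,
\begin{equation}\label{cols}
\|v_{jt}\|_2\le\frac{4r}{n_t}\qquad\text{and}\qquad\beta_j\le\beta^*_{k_t}\qquad\text{for }j\in C_t .
\end{equation}
For each $k$, the groups $C_t$ with $k_t\le k$ all lie in one set $S_{t'}$ with $n_{t'}<4k$. Therefore
\begin{equation}\label{betasum}
\sum_t|C_t|\,\beta^*_{k_t}=\sum_{k=1}^n(\beta^*_k-\beta^*_{k+1})\sum_{t:\,k_t\le k}|C_t|\ \le\ \sum_{k=1}^n4k\,(\beta^*_k-\beta^*_{k+1})=4\gamma .
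\end{equation}

\paragraph{Step 2. Truncating the rows.}
For each row $i$, let $\tau(i)$ be the first $t\in\{0,\dots,L\}$ such that $\sum_{j\in S_t}|X_{ij}|\ge3n_t$. The index $t=L$ always qualifies. Put $\Lambda=12r$, $\hat u_{it}=u_{it}/(3n_t)$ and $\hat v_{jt}=n_tv_{jt}/(4r)$. For $t<\tau(i)$ and $j\in C_t$, these two vectors have norm at most one, and
\begin{equation}\label{first}
X_{ij}=\Lambda\,\hat u_{it}^T\hat v_{jt}.
\end{equation}
Moreover,
\begin{equation}\label{mean}
\frac1{|C_t|}\sum_{j\in C_t}|X_{ij}|\le6\qquad\text{for }t<\tau(i).
\end{equation}
Define
\[
\pi_i=\sum_{j\notin S_{\tau(i)}}(A_{ij}X_{ij}-1)_+,\qquad
h_i=\max_{t<\tau(i)}\Big(\frac1{\Lambda^2}\sum_{j\in C_t}\big(|X_{ij}|^3-2\big)\Big)_+,
\]
with $h_i=0$ if $\tau(i)=0$. We claim that
\begin{equation}\label{hsum}
\sum_ih_i\le12\,r\gamma+6\sum_i\pi_i .
\end{equation}

For $a=\pm1$ and $|x|\le\Lambda$, we have
\[
|x|^3-2\le-ax^3+6\Lambda^2(ax-1)_+ ,
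\]
as one checks in the three cases $ax\le0$, $0\le ax\le1$ and $ax\ge1$. For each row with $h_i>0$, let $t_i$ attain the maximum in the definition of $h_i$. Put $Y_{ij}=X_{ij}^3/\Lambda^3$ if $h_i>0$ and $j\in C_{t_i}$, and $Y_{ij}=0$ otherwise. The last inequality gives
\[
\sum_ih_i\le-\Lambda\ip AY+6\sum_i\pi_i .
\]
Let $e_0,\dots,e_{L-1}$ be orthonormal vectors. Assign to row $i$ the vector $e_{t_i}\otimes\hat u_{it_i}^{\otimes3}$, or the zero vector if $h_i=0$. Assign to column $j\in C_t$ the vector $e_t\otimes\hat v_{jt}^{\otimes3}$. These vectors have norm at most one, and by~\eqref{first} their inner products are the entries of $Y$. Property (P3) gives $|\ip AY|\le\gamma$, which proves~\eqref{hsum}.

Now let $s(i)$ be the first $t$ such that $t=\tau(i)$ or $n_t\le h_i/12$. Then $s(i)\le\tau(i)$ and
\begin{equation}\label{extra}
n_{s(i)}-n_{\tau(i)}\le h_i/12 .
\end{equation}
We \emph{keep} the entry $(i,j)$ if $j\notin S_{s(i)}$, that is, if $j\in C_t$ with $t<s(i)$. Let $\Sigma$ be the sum of $A_{ij}X_{ij}$ over the kept entries, and let $\Delta=\sum_in_{s(i)}$ be the number of the other entries.

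We bound the gain in row $i$ by~\eqref{phi}, using $\varphi\le ax-(ax-1)_+$ on the kept entries, $\varphi\le1-(ax-1)_+$ on $S_{s(i)}\setminus S_{\tau(i)}$, and $\varphi\le2-|x|$ on $S_{\tau(i)}$. The last set contributes at most $-n_{\tau(i)}$. With~\eqref{extra}, we obtain
\begin{align*}
\sum_j\varphi(A_{ij},X_{ij})&\le\sum_{j\notin S_{s(i)}}A_{ij}X_{ij}-\pi_i+n_{s(i)}-2n_{\tau(i)}\\
&\le\sum_{j\notin S_{s(i)}}A_{ij}X_{ij}-\pi_i-n_{s(i)}+\frac{h_i}6 .
\end{align*}
Summing over $i$ and applying~\eqref{hsum} gives
\begin{equation}\label{reduce}
mn-\|A-X\|_1\ \le\ \Sigma-\Delta+2r\gamma .
\end{equation}

\paragraph{Step 3. Mean squares of the kept entries.}
Let $t=s(i)-d\ge0$ with $d\ge1$. By the definition of $s(i)$, we have $n_{s(i)-1}>h_i/12$. Hence
\[
|C_t|\ge n_t/2\ge2^{d-2}n_{s(i)-1}\ge2^dh_i/48 .
\]
By the definition of $h_i$, the mean of $|X_{ij}|^3$ over $j\in C_t$ is at most $2+48\Lambda^22^{-d}$. By the Cauchy--Schwarz inequality and~\eqref{mean},
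\[
\Big(\frac1{|C_t|}\sum_{j\in C_t}X_{ij}^2\Big)^2\le6\big(2+48\Lambda^22^{-d}\big)=12+41472\,r^22^{-d}\le2^4+15^4r^22^{-d}.
\]
Consequently
\begin{equation}\label{second}
\frac1{|C_t|}\sum_{j\in C_t}X_{ij}^2\le\sigma_d^2,\qquad\text{where }\ \sigma_d=2+15\sqrt r\;2^{-d/4}.
\end{equation}

\paragraph{Step 4. A triangular part of $A$.}
Let $D=16+\lceil2\log_2r\rceil$. Then $2^D\ge2^{16}r^2$, so $\sigma_d\le3$ for $d\ge D$. Also, $D\le17+6(\sqrt r-1)\le17\sqrt r$.

For $j\in C_t$, put
\[
\delta(i,j)=\lfloor s(i)/D\rfloor-\lfloor t/D\rfloor .
\]
Let $A^+$ agree with $A$ where $\delta\ge2$ and vanish elsewhere. Let $A^-$ agree with $A$ where $\delta\le-2$ and vanish elsewhere. On the support of $A^+$ we have $s(i)-t>D$, and on the support of $A^-$ we have $t-s(i)>D$. Row $i$ of $A^-$ thus has at most $n_{s(i)+D}\le2^{-D}n_{s(i)}$ nonzero entries, and $A^-$ has at most $2^{-D}\Delta$ in all.

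We now enlarge the weights. Let $\alpha_i'$ be $\alpha_i$ plus the number of nonzero entries in row $i$ of $A^-$. For $j\in C_t$, let $\beta_j'$ be $\beta^*_{k_t}$ plus the number of nonzero entries in column $j$ of $A^-$. By~\eqref{betasum},
\[
\|\alpha'\|_1,\ \|\beta'\|_1\ \le\ \gamma',\qquad\text{where }\ \gamma'=4\gamma+2^{-D}\Delta .
\]
Since $\delta(i,j)$ depends on $j$ only through its group, $\beta'$ is constant on each $C_t$. The mean in~\eqref{second} is therefore also the $\beta'$-weighted mean.

By \eqref{cols} and (P1), $\|A\|_{\alpha',\beta'}\le1$. The Cauchy--Schwarz inequality over the support of $A^-$ gives $\|A^-\|_{\alpha',\beta'}\le1$. By (P2), each of the three parts of $A$ on which $\delta=-1$, $0$ or $1$ also has norm at most one. Subtracting these four matrices from $A$, we conclude that
\[
\|A^+\|_{\alpha',\beta'}\le5 .
\]

\paragraph{Step 5. Bounding $\Sigma$.}
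For $k,l\ge1$, let $I_k$ be the set of rows with $\lfloor s(i)/D\rfloor=k-1$, and let $J_l$ be the union of the groups $C_t$ with $\lfloor t/D\rfloor=l-3$. The support of $A^+$ is the union of the blocks $I_k\times J_l$ with $l\le k$. All these entries are kept, and by~\eqref{second} Corollary~\ref{cortri} applies with the weights $\alpha',\beta'$ and with $\sigma=3$. It gives
\[
|\ip{A^+}X|\le2r\cdot3\cdot5\,\gamma'=30\,r\gamma' .
\]

Let $R_s=\{i:s(i)=s\}$. The other kept entries form a union of blocks $R_s\times C_{s-d}$ with $1\le d<2D$. By (P2), (P4) and~\eqref{second}, such a block contributes to $\Sigma$ at most
\[
\sqrt r\,\sigma_d\Big(\sum_{i\in R_s}\alpha'_i\Big)^{1/2}\Big(\sum_{j\in C_{s-d}}\beta'_j\Big)^{1/2}.
\]
For fixed $d$, the sum of these bounds over $s$ is at most $\sqrt r\,\sigma_d\,\gamma'$. Moreover,
\[
\sqrt r\sum_{d=1}^{2D-1}\sigma_d\ \le\ 4D\sqrt r+\frac{15\,r}{2^{1/4}-1}\ \le\ 68\,r+80\,r .
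\]
Altogether,
\[
\Sigma\le178\,r\gamma'=712\,r\gamma+178\,r\,2^{-D}\Delta\le712\,r\gamma+\Delta .
\]
By~\eqref{reduce}, the gain of $X$ is at most $714\,r\gamma$.
\end{proof}

Since $\|A\|_{\infty\to1}\le\sqrt{mn}\,\|A\|_2$, we obtain an $\ell_1$ analogue of Forster's bound. It requires only a small advantage on average, and is linear in that advantage.

\begin{corollary}
If $A$ is an $m\times n$ sign matrix and $\|A-X\|_1\le(1-\epsilon)mn$, then
\[
\rank(X)\ge\frac{\epsilon\,\sqrt{mn}}{1300\,\|A\|_2}.
\]
In particular, every $n\times n$ Hadamard matrix is at $\ell_1$-distance at least $n^2-1300\,r\,n^{3/2}$ from every real matrix of rank $r$.
\end{corollary}

The randomized algorithm of Alon and Naor~\cite{AN} finds, in polynomial time, sign vectors $x,y$ with $\mathbb E\,x^TAy\ge0.56\,\|A\|_{\infty\to1}$. Theorem~\ref{thup} turns this into a guarantee against all ranks at once.

\begin{corollary}
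Given a sign matrix $A$, one can compute in randomized polynomial time a rank-one sign matrix whose expected gain is at least $g_r(A)/(2400\,r)$ for every $r\ge1$.
\end{corollary}

By Theorem~\ref{thlow}, no rank-one solution can guarantee a fraction larger than $1/(2r-1)$, whatever the running time.

\section{Conclusion and Future Work}

We have proved the following.
\begin{itemize}
\item In $\ell_1$-LRA of sign matrices, the largest ratio between the gains at rank $r$ and at rank one is of order $r$ (Theorems~\ref{thlow} and~\ref{thup}). This extends the identity $g_1(A)=\|A\|_{\infty\to1}$ of Gillis and Vavasis to an inequality for all ranks, which is sharp up to a constant factor.
\item Rounding to a sign matrix without loss is special to rank one. From rank two on, it is impossible even with any bounded increase of the rank (Corollary~\ref{cornoround}).
\item The best factor in John's theorem for chains in $\mathbb R^r$ lies between $2r-1$ and $2r$ (Theorem~\ref{thjohn}).
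\end{itemize}

We have not determined the exact value of $\Gamma(r)$ for any $r\ge2$, and the constant $1300$ has not been optimized. The lower bound $2r-1$ is exact for $r=1$, and for the spectral norm it is within one of the triangular bound in Corollary~\ref{cortri}. Is $\Gamma(r)=2r-1$? In particular, is $\Gamma(2)=3$?

The matrices of section~\ref{sec3} have a gain that is a very small fraction of $mn$. It would be interesting to know whether a ratio of order $r$ can also occur when the rank-$r$ approximation removes a constant fraction of the error, as it does in the example of~\cite{Mal}.

\end{document}
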